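# Uniqueness and stability for a quasilinear magnetostatic inverse problem with one interior measurement

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recovery of a ferromagnetic inclusion from one interior measurement of a three-dimensional quasilinear magnetostatic field is considered. For every square integrable current, we show that the modulus of the magnetic induction on an open set $D$ determines a merely measurable material distribution, known outside $D$, at almost every point where the two materials respond differently. The proof rests on a new chain rule for the curl of non-differentiable fields. If nothing is known outside $D$ and the material law is nonlinear and analytic, the induction still identifies the material in each connected, homogeneous, current-free open part of $D$, unless it is uniform there or radial about a line or a point. For observations on the whole domain, we prove uniform stability in a weak norm without a priori regularity. At inclusions of finite perimeter we obtain a weighted Hölder estimate and algebraic convergence rates, in the same weighted distance, for the total variation and phase field regularisations.

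**Key words.** Inverse problem, quasilinear magnetostatics, measurable coefficients, chain rule, Hölder stability, phase field regularisation.

**AMS subject classification.** 35R30, 35Q60, 35J62, 35R05

## 1 Introduction

Consider a body $\Omega\subset\mathbb R^3$ that carries a steady current of density $J\in L^2(\Omega)$ and consists partly of iron and partly of a nonmagnetic material. We assume that $\Omega$ is a bounded Lipschitz domain whose boundary is connected, and write $u$ for the indicator function of the iron. With the vacuum reluctivity $\nu_0$ and the field-dependent reluctivity $\nu_1$ of the iron, set $\nu(u,s)=\nu_0(1-u)+\nu_1(s)u$. The vector potential $y=S(u)$ solves

$$
\operatorname{curl}\big(\nu(u,|\operatorname{curl}y|)\operatorname{curl}y\big)=J,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y\times\mathbf n=0\ \text{ on }\partial\Omega. \tag{1.1}
$$

The magnetic induction is $B_u=\operatorname{curl}S(u)$, and the magnetic field is $H_u=\nu(u,|B_u|)B_u$. Given data $y_m$ on an open set $D\subset\Omega$, Lam and Yousept [14] posed the inverse problem

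$$
\text{find a measurable }u:\Omega\to\{0,1\}\text{ with }S(u)=y_m\text{ in }D. \tag{1.2}
$$

They introduced the total variation and phase field regularisations

$$
\min_{v\in BV(\Omega,\{0,1\})}\ \tfrac12\|S(v)-y_m\|^2_{L^2(D)}+\alpha TV(v), \tag{TVIP}
$$

$$
\min_{v\in\mathcal K}\ \tfrac12\|S(v)-y_m\|^2_{L^2(D)}+\alpha E_\varepsilon(v), \tag{PFIP}
$$

where $\mathcal K=\{v\in H^1(\Omega):0\le v\le1\}$ and $E_\varepsilon(v)=\frac4\pi\int_\Omega\varepsilon|\nabla v|^2+\varepsilon^{-1}v(1-v)\,dx$. If (1.2) has a solution of bounded variation and the parameters are suitably coupled, they show that subsequences of minimisers converge to some solution of (1.2). They do not discuss whether the limit is the inclusion that produced the data.

The goal of this paper is to decide whether one interior measurement determines $u$, with no more regularity than (1.2) provides. If two distributions have the same induction, the difference of their magnetic fields is curl-free and has the form $wH_u$ with $w$ bounded. Were $w$ of one sign, testing with the induction would give $wH_u=0$. One would therefore like to replace $w$ by $|w|$, but neither $w$ nor $H_u$ is differentiable.

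Our first main result is that this replacement is legitimate (Theorem 4.3). It yields all solutions of (1.2) when $u$ is known outside $D$, in particular when $D=\Omega$ (Theorem 5.2). If $\nu_1<\nu_0$, the scalar function $|B_u|$ on $D$ then determines $u$ almost everywhere in $\{B_u\ne0\}$, a set that contains almost every point where current flows. The conclusion fails for current sheets (Remark 5.1). When $u$ is unknown outside $D$, an analytic nonlinearity gives local uniqueness in homogeneous current-free regions, apart from three explicit families of fields (Theorem 5.3).

Our second main result is stability. With respect to the induction on $\Omega$, we prove uniform continuity in a weak norm over all measurable distributions (Theorem 6.1), and a weighted Hölder estimate at each inclusion of finite perimeter (Theorem 6.2). For $D=\Omega$, convergence rates for TVIP and PFIP follow without a source condition (Theorem 6.3). The exponents are independent of the domain, the current and the material law. They are small, and we do not claim that they are optimal.

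The closest identification results concern scalar equations. Working with the absolute value of the difference of two coefficients goes back at least to Alessandrini [2]. For $-\operatorname{div}(a\nabla p)=f$ with strictly positive $f$, Bonito et al. [5] prove uniqueness and Hölder stability for $a\in H^s$ with certain $s>1/2$. Where $J=0$, the equations for $(B_u,H_u)$ are those of current density imaging. There the boundary voltage and the modulus of one non-vanishing current determine a Hölder continuous conductivity [22]; see [18] for stability. Regular Maxwell coefficients are recovered from several interior fields in [12], and nonlinear inclusions are studied through boundary data in [20]. By contrast, even full boundary data need not determine a measurable conductivity in three dimensions [23].

For the divergence operator, the chain rule holds for Sobolev fields [9] and fails for bounded fields in three dimensions [8]. In the plane it is known for bounded steady nearly incompressible fields [4] and for divergence-free $L^2$ fields [13]; see also [10]. From this planar theory, which builds on Alberti, Bianchini and Crippa [1], we borrow the idea of following level curves. Its theorems do not cover the plane sections of $H_u$, which are not known to be nearly incompressible and satisfy no planar elliptic equation.

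Section 2 collects auxiliary results, and Section 3 treats the forward model. The chain rule is proved in Section 4, uniqueness in Section 5, and stability and rates in Section 6. The appendix contains two estimates for $E_\varepsilon$.

## 2 Preliminaries

### 2.1 Spaces of vector fields

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and use the same symbols for scalar and vector-valued spaces. The space $\mathcal X:=\operatorname{curl}H_0(\operatorname{curl})$ is closed in $L^2(\Omega)$, and its orthogonal complement consists of the curl-free fields. Extended by zero, elements of $\mathcal X$ are divergence-free in $\mathbb R^3$. We use the following known results.

- **(P1)** Every $B\in\mathcal X$ equals $\operatorname{curl}z$ for some $z\in H^1_0(\Omega)$ with $\|z\|_{H^1}\le C\|B\|_2$ [7, §4].
- **(P2)** $H(\operatorname{curl})\cap H_0(\operatorname{div})$ embeds continuously in $H^{1/2}(\Omega)\subset L^3(\Omega)$; see [6] and [17, Thm. 3.47].
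- **(P3)** The orthogonal projection $P$ onto $\mathcal X$ is bounded in $L^3(\Omega)$. Indeed, this holds for the Helmholtz projection [11, §11]. The two differ by the projection onto the finite-dimensional space of harmonic fields with zero normal trace, which lie in $L^3(\Omega)$ by (P2).
- **(P4)** If $F_k\rightharpoonup F$ and $G_k\rightharpoonup G$ in $L^2$, with $\operatorname{curl}F_k$ and $\operatorname{div}G_k$ bounded in $L^2$, then $F_k\cdot G_k\to F\cdot G$ in distributions [21].
- **(P5)** If $b\in W^{1,1}_{\rm loc}$, $\rho\in L^\infty$ and $\operatorname{div}(\rho b)=0$, then $\operatorname{div}(\rho^2b)=-\rho^2\operatorname{div}b$. This follows from the commutator lemma [9, Lem. II.1].

### 2.2 Translations and circulations

Let $\Omega^d=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>d\}$, so that $|\Omega\setminus\Omega^d|\le Cd$. Functions on $\Omega$ are extended by zero. We set $\mathrm D_hG=G(\cdot+h)-G$ and

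$$
\omega_G(\ell)=\sup_{|h|\le\ell}\|\mathrm D_hG\|_{L^2(\mathbb R^3)},\qquad [u]=\sup_{h\ne0}\frac1{|h|}\int_{\Omega^{|h|}}|\mathrm D_hu|^2\,dx .
$$

For a cyclic permutation $(i,j,k)$ of $(1,2,3)$, let $Q^i_r(x)=x+[0,r]e_j+[0,r]e_k$, oriented by $e_i$. Writing $G_\tau$ for the tangential component along a curve, define for $G\in L^2$ and a.e. $x$

$$
\mathcal C^i_rG(x)=\frac1{r^2}\int_{\partial Q^i_r(x)}G_\tau\,ds,\qquad G_r(x)=\frac1{r^3}\int_{[0,r]^3}G(x+p)\,dp .
$$

By Stokes' theorem and approximation, $(\operatorname{curl}G_r)_i(x)=r^{-1}\int_0^r\mathcal C^i_rG(x+te_i)\,dt$. Hence

$$
\|(\operatorname{curl}G_r)_i\|_{L^p(\Omega^{4r})}\le\|\mathcal C^i_rG\|_{L^p(\Omega^{3r})},\qquad 1\le p\le2. \tag{2.1}
$$

If $G$ is curl-free in $\Omega$, then $\mathcal C^i_rG=0$ a.e. in $\Omega^{3r}$.

For $u\in BV(\Omega,\{0,1\})$ we have $[u]\le TV(u)$. Moreover, the number of jumps of $u$ on a line, integrated over all lines of a fixed direction, is at most $TV(u)$ [3, Thm. 3.103]. Applying this to the four sides of the squares gives

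$$
\big|\{x\in\Omega^{3r}:u\text{ is not a.e. constant on }\partial Q^i_r(x)\}\big|\le4r\,TV(u). \tag{2.2}
$$

## 3 Properties of the forward model

We keep the material hypotheses of [14] throughout.

**Assumption 3.1.** *There are constants $0<\underline\nu<\nu_0\le\overline\nu$ such that:*

(A1) *$\nu_1:[0,\infty)\to[\underline\nu,\nu_0]$ is continuous and $\nu_1(s)\to\nu_0$ as $s\to\infty$.*

(A2) *All difference quotients of $s\mapsto\nu_1(s)s$ lie in $[\underline\nu,\overline\nu]$.*

We also assume $\operatorname{div}J=0$. This loses nothing, since in the mixed formulation of [14] the gradient part of $J$ only affects the Lagrange multiplier. Put

$$
\mathcal M(\xi)=(\nu_0-\nu_1(|\xi|))\xi,\qquad\mathcal F(u,\xi)=\nu_0\xi-u\mathcal M(\xi),\qquad\mathcal U=L^1(\Omega;[0,1]).
$$

Then $H_u=\mathcal F(u,B_u)$, and $\mathcal M$ is the difference between the responses of the two materials. Unless stated otherwise, $C$ depends only on $\Omega$, the material law and an upper bound for $\|J\|_2$.

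By [14, §3], the maps $\mathcal F(u,\cdot)$ are uniformly Lipschitz and strongly monotone with constant $\underline\nu$. Problem (1.1) has a unique weak solution for every $u\in\mathcal U$, and

$$
\|S(u)\|_{H(\operatorname{curl})}\le C,\qquad\|S(u)-S(v)\|_{H(\operatorname{curl})}\le C\|(u-v)B_v\|_2. \tag{3.1}
$$

The Lipschitz property also gives

$$
|H_u-H_v-(v-u)\mathcal M(B_v)|\le C|B_u-B_v|. \tag{3.2}
$$

**Lemma 3.1.** *If $u,v\in\mathcal U$ agree a.e. outside $D$, then*

$$
\|B_u-B_v\|_2^2\le C\big\||B_u|-|B_v|\big\|_{L^2(D)}.
$$

*Proof.* As $H_u-H_v$ is curl-free, $\int_\Omega(H_u-H_v)\cdot(B_u-B_v)\,dx=0$. Outside $D$ the integrand is at least $\underline\nu|B_u-B_v|^2$. In $D$, with $a=\nu(u,|B_u|)$ and $b=\nu(v,|B_v|)$, it equals

$$
\tfrac{a+b}2|B_u-B_v|^2+\tfrac{a-b}2\big(|B_u|^2-|B_v|^2\big).
$$

The Cauchy–Schwarz inequality and (3.1) give the claim. □

**Definition 3.1.** *A state is a pair $(B,H)\in\mathcal X\times L^2(\Omega)$ such that $\operatorname{curl}H=J$ and $H\cdot B\ge c(|B|^2+|H|^2)$ a.e. for some constant $c>0$.*

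The pairs $(B_u,H_u)$, $u\in\mathcal U$, are states with a common constant $c$.

**Lemma 3.2.** *For every state, $J=0$ a.e. in $\{H=0\}$.*

*Proof.* Otherwise there is a density point $x_0$ of $\{H=0\}$ that is an $L^2$-Lebesgue point of $J$ with $J(x_0)\ne0$. Let $q(r)$ be the quadratic mean of $|H|$ over the ball of radius $r$ about $x_0$. Test $\operatorname{curl}H=J$ with $\zeta((x-x_0)/r)J(x_0)$, where $\zeta\ge0$ is a bump function in the unit ball. This gives $q(r)\ge c_1r$ for small $r$, with $c_1>0$. Consequently there are $r_k\to0$ with $q(2r_k)\le4q(r_k)$, as otherwise $q$ would decay quadratically along dyadic radii.

On the ball of radius 2, the fields

$$
H^k(x)=H(x_0+r_kx)/q(r_k),\qquad B^k(x)=B(x_0+r_kx)/q(r_k)
$$

are bounded in $L^2$. So is $\operatorname{curl}H^k$, because $r_k/q(r_k)\le1/c_1$, while $\operatorname{div}B^k=0$. Both fields vanish outside sets whose measure tends to zero, and thus converge weakly to zero. By (P4), $H^k\cdot B^k\to0$ in distributions. But $H^k\cdot B^k\ge c|H^k|^2$, and $|H^k|^2$ has mean one over the unit ball. This is a contradiction. □

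The saturation condition in (A1) gives regularity with fixed exponents.

**Lemma 3.3.** *For all $u\in\mathcal U$ and $\ell>0$,*

$$
\|B_u\|_3+\|H_u\|_3\le C,\qquad\omega_{B_u}(\ell)+\omega_{H_u}(\ell)\le C(1+[u])^{1/6}\ell^{1/6}.
$$

*Proof.* Write $B=B_u$ and $H=H_u$. The induction $B_0$ belonging to $u\equiv0$ satisfies $\|B_0\|_3\le C$ by (P2). Since $H-\nu_0B_0$ is curl-free,

$$
B=B_0+\nu_0^{-1}P(u\mathcal M(B)).
$$

Splitting at the level $|B|=s_0$, we write $\nu_0^{-1}u\mathcal M(B)=mB+g$, where $|g|\le s_0$ and $|m|\le\sup_{s>s_0}(1-\nu_1(s)/\nu_0)$. By (A1) and (P3), we can fix $s_0$, independently of $u$, so that $G\mapsto B_0+P(mG+g)$ is a contraction with constant $1/2$ in both $L^2$ and $L^3$. The two fixed points coincide, which proves the first estimate.

For the second, it suffices to consider $d=|h|\le1$. Let $\chi$ be a cut-off equal to one on $\Omega^{3d}$ and zero outside $\Omega^{2d}$, with $|\nabla\chi|\le1/d$. The potential $a=\operatorname{curl}(-\Delta)^{-1}B$ on $\mathbb R^3$ satisfies $\operatorname{curl}a=B$. By the Calderón–Zygmund inequality, $\|\mathrm D_ha\|_{L^p(\mathbb R^3)}\le Cd$ for $p=2,3$. Hence

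$$
\int\chi\,\mathrm D_hH\cdot\mathrm D_hB=\int\chi\,\mathrm D_hJ\cdot\mathrm D_ha-\int\mathrm D_hH\cdot(\nabla\chi\times\mathrm D_ha)\le Cd+C|\Omega\setminus\Omega^{3d}|^{1/3}\le Cd^{1/3}.
$$

In $\Omega^d$ we have

$$
\mathrm D_hH\cdot\mathrm D_hB\ge\tfrac{\underline\nu}2|\mathrm D_hB|^2-C|\mathrm D_hu|^2|B|^2,\qquad|\mathrm D_hH|\le C\big(|\mathrm D_hB|+|\mathrm D_hu||B|\big).
$$

Since $|\mathrm D_hu|\le1$, Hölder's inequality gives

$$
\int_{\Omega^d}|\mathrm D_hu|^2|B|^2\,dx\le C([u]d)^{1/3}. \tag{3.3}
$$

This proves the required bound on $\Omega^{3d}$. Outside $\Omega^{3d}$, the differences $\mathrm D_hB$ and $\mathrm D_hH$ vanish off a set of measure at most $Cd$. By the $L^3$ bound, their squares contribute at most $Cd^{1/3}$. □

## 4 A chain rule for the curl operator

All constants in this section are absolute.

### 4.1 A circulation estimate on squares

Let $Q\subset\mathbb R^2$ be a closed square of side $r$ with counterclockwise boundary. Divide each side into $n$ equal segments, and call the segments $I_1,\dots,I_{4n}$. For $g\in L^1(\partial Q)$ with positive and negative parts $g^\pm\ge0$, put

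$$
\operatorname{def}(g)=\sum_i\min\Big\{\int_{I_i}g^+,\int_{I_i}g^-\Big\}.
$$

This functional is 1-Lipschitz on $L^1(\partial Q)$ and does not increase when $g$ is multiplied by a function with values in $[0,1]$. Moreover,

$$
\operatorname{def}(g)\le\frac nr\sum_i\int_{I_i}\int_{I_i}|g(p)-g(p')|\,dp\,dp'. \tag{4.1}
$$

We also set $\Theta(a,b)=\operatorname{sgn}(a)\min\{|a|,|b|\}$. This function is 1-Lipschitz in each variable, and $\Theta(a,wa)=|w|a$ for $|w|\le1$.

**Lemma 4.1.** *Let $H$ and $F=\nabla\phi$ be smooth planar fields near $Q$, and let $f=\partial_1H_2-\partial_2H_1$. For all $0\le K\le1/(4r)$ and $\xi\in\mathbb R^2$,*

$$
\begin{aligned}
\Big|\int_{\partial Q}\Theta(H_\tau,F_\tau)\Big|\le C\Big[&\int_Q(|f|-K|H|)^++K\int_Q|H-\xi|+\operatorname{def}(H_\tau)+\operatorname{def}(F_\tau)\\
&+\int_{\partial Q}(|F_\tau|-|H_\tau|)^++\Big(n\int_Q|\det(F,H)|\Big)^{1/2}\Big].
\end{aligned}
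$$

*Proof.* Choose $\kappa:\partial Q\to\{\pm1\}$, constant on each $I_i$, with $\int_{\partial Q}(\kappa H_\tau)^-=\operatorname{def}(H_\tau)$. Since

$$
\big|\Theta(H_\tau,F_\tau)-\kappa|F_\tau|\big|\le2(\kappa H_\tau)^-+(|F_\tau|-|H_\tau|)^+,
$$

it suffices to estimate $\int_{\partial Q}\kappa|F_\tau|$.

*Step 1: chords.* By Sard's theorem, every $t$ outside a compact null set is a regular value of $\phi$ on $Q$ and of its restrictions to the sides, and is not attained at an endpoint of any $I_i$. For such $t$, the set $Q\cap\{\phi=t\}$ consists of finitely many closed curves and finitely many arcs that meet $\partial Q$ exactly at their ends. We call these arcs chords. Distinct chords are disjoint, and $F_\tau$ has opposite signs at the two ends $\gamma_\pm$ of a chord $\gamma$.

Let $m$ be the measure on chords obtained by counting at each level $t$ and integrating in $t$. The area and coarea formulae give, for bounded Borel $g$,

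$$
\int_{\partial Q}g|F_\tau|=\int\big(g(\gamma_+)+g(\gamma_-)\big)\,dm,\qquad\int\Big(\int_\gamma|H_\tau|\Big)dm\le\int_Q|\det(F,H)|. \tag{4.2}
$$

Thus $|\int_{\partial Q}\kappa|F_\tau||\le2m(\mathcal B)$, where $\mathcal B$ is the set of chords with $\kappa(\gamma_+)=\kappa(\gamma_-)$.

Fix $\eta>0$. Remove from $\mathcal B$ the chords with both ends in the same segment, and those with $\int_\gamma|H_\tau|>\eta$. By (4.2), the removed chords have measure at most

$$
\operatorname{def}(F_\tau)+\eta^{-1}\int_Q|\det(F,H)|. \tag{4.3}
$$

*Step 2: strips.* For $i<j$, let $\mathcal B_{ij}$ consist of the remaining chords that join $I_i$ to $I_j$. Keep only the pairs with $m(\mathcal B_{ij})>0$. Since chords do not cross, these pairs are the edges of a simple planar graph on $4n$ vertices. Hence there are at most $12n$ of them.

For each pair choose $\gamma,\gamma'\in\mathcal B_{ij}$ such that the chords of $\mathcal B_{ij}$ ending on $I_i$ between them carry at least half of $m(\mathcal B_{ij})$. Let $\Sigma=\Sigma_{ij}$ be the open region between $\gamma$ and $\gamma'$. Its boundary consists of $\gamma$, $\gamma'$ and a set $\Gamma$ formed by a subsegment of $I_i$ and one of $I_j$. The sign $\kappa$ is constant on $\Gamma$. The chords in $\Sigma$ have both ends in $\Gamma$, so

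$$
m(\mathcal B_{ij})\le\int_\Gamma|F_\tau|\le\int_\Gamma|H_\tau|+\int_\Gamma(|F_\tau|-|H_\tau|)^+. \tag{4.4}
$$

A chord bounding a different strip has an end outside $I_i\cup I_j$, and so it does not meet $\Sigma_{ij}$. Thus neither of two different strips meets the boundary of the other. Being connected, the strips are pairwise disjoint, and their sets $\Gamma$ do not overlap.

*Step 3: one strip.* Put

$$
a=\int_\Gamma|H_\tau|,\qquad\mu=\int_\Sigma|f|,\qquad b=\eta+\int_\Gamma(\kappa H_\tau)^-.
$$

Stokes' theorem gives $|\int_\Gamma H_\tau|\le\mu+2\eta$. As $\kappa$ is constant on $\Gamma$, it follows that $a\le\mu+2b$.

Place the origin at the centre of $Q$ and apply Stokes' theorem to $x_1H$ and $x_2H$:

$$
\int_\Sigma(H_2,-H_1)=\int_{\partial\Sigma}xH_\tau-\int_\Sigma xf .
$$

Therefore $|\int_\Sigma H|\le r(a+2\eta+\mu)\le r(2\mu+4b)$. Since $\int_\Sigma|H|\le|\int_\Sigma H|+2\int_\Sigma|H-\xi|$, we obtain

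$$
\mu\le\int_\Sigma(|f|-K|H|)^++2K\int_\Sigma|H-\xi|+Kr(2\mu+4b).
$$

As $Kr\le1/4$, the term containing $\mu$ on the right can be absorbed. We arrive at

$$
a\le2\int_\Sigma(|f|-K|H|)^++4K\int_\Sigma|H-\xi|+4b.
$$

Insert this in (4.4), sum over the strips and add (4.3). The terms containing $\eta$ total at most $48n\eta+\eta^{-1}\int_Q|\det(F,H)|$. Taking the infimum over $\eta$ finishes the proof. □

### 4.2 Passage to three dimensions

**Lemma 4.2.** *Let $H\in H(\operatorname{curl})$ and $R\in L^2(\Omega)$. Let $w=\sigma|w|$, where $w$ and $\sigma$ are measurable, $|w|\le1$ and $|\sigma|=1$. If $F=wH+R$ is curl-free in $\Omega$, then for all $r>0$, $n\in\mathbb N$ and $0\le K\le1/(4r)$,*

$$
\begin{aligned}
\|\mathcal C^i_r(|w|H)\|_{L^2(\Omega^{3r})}\le{}&C\big\|(|\operatorname{curl}H|-K|e_i\times H|)^+\big\|_2+CK\omega_H(2r)\\
&+\frac Cr\Big(\omega_H(r/n)+\omega_{\sigma H}(r/n)+\|R\|_2+\big(n\|R\|_2\|H\|_2\big)^{1/2}\Big).
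\end{aligned}
$$

*Proof.* Mollify $H$ and $F$, and apply Lemma 4.1 to their components tangent to $Q=Q^i_r(x)$, with $\xi$ the tangential part of $H(x)$. By Fubini's theorem there is a sequence of mollifications such that, for a.e. $x\in\Omega^{3r}$, the fields and their curls converge in $L^2(Q)$ and the fields converge in $L^2(\partial Q)$. Every term of Lemma 4.1 is continuous under these convergences. The inequality therefore holds for $H$ and $F$ on almost every square. The tangential part of $H$ has modulus $|e_i\times H|$, and $f=e_i\cdot\operatorname{curl}H$.

Now use

$$
\big|\Theta(H_\tau,F_\tau)-|w|H_\tau\big|\le|R|,\qquad(|F_\tau|-|H_\tau|)^+\le|R|,\qquad|F\times H|\le|R||H|,
$$

and $\operatorname{def}(F_\tau)\le\operatorname{def}(\sigma H_\tau)+\int_{\partial Q}|R|$. Divide by $r^2$ and take the $L^2$ norm in $x$. By (4.1) and Minkowski's inequality, $x\mapsto\operatorname{def}(G_\tau)$ has $L^2$ norm at most $4r\,\omega_G(r/n)$ for any $G\in L^2$. The square of the last term of Lemma 4.1 has integral at most $nr^2\|R\|_2\|H\|_2$. Minkowski's inequality bounds the remaining terms. □

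**Theorem 4.3.** *Let $H\in H(\operatorname{curl})$ satisfy $\operatorname{curl}H=0$ a.e. in $\{H=0\}$, and let $w\in L^\infty(\Omega)$. If $\operatorname{curl}(wH)=0$ in $\Omega$, then $\operatorname{curl}(|w|H)=0$ in $\Omega$.*

*Proof.* We may assume $|w|\le1$. The sets $\{H\ne0,\ e\times H=0\}$ are disjoint for non-parallel unit vectors $e$, so all but countably many of them are null. After a rotation, they are null for $e_1,e_2,e_3$. Then $\operatorname{curl}H=0$ a.e. in $\{e_i\times H=0\}$.

Apply Lemma 4.2 with $R=0$ and fixed $K$. Let first $n\to\infty$ and then $r\to0$. By (2.1) and weak lower semicontinuity,

$$
\|(\operatorname{curl}(|w|H))_i\|_2\le C\big\|(|\operatorname{curl}H|-K|e_i\times H|)^+\big\|_2 .
$$

The right-hand side tends to zero as $K\to\infty$, by dominated convergence. □

## 5 Uniqueness for the inverse problem

### 5.1 Material known outside the observation set

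We first show that the oriented direction of the magnetic field determines the field, without any knowledge of the medium.

**Theorem 5.1.** *Let $(B^1,H^1)$ and $(B^2,H^2)$ be states with $H^1\cdot H^2=|H^1||H^2|$ a.e. in $\Omega$. Then $H^1=H^2$.*

*Proof.* Put $H=H^1+H^2$. Then $|H|=|H^1|+|H^2|$, and the curl-free field $H^1-H^2$ equals $wH$ with $|w|\le1$. By Lemma 3.2, $\operatorname{curl}H=2J$ vanishes a.e. in $\{H=0\}\subset\{H^1=0\}$. Theorem 4.3 shows that $|w|H$ is orthogonal to $\mathcal X$, and hence

$$
\int_\Omega|w|\,H\cdot(B^1+B^2)\,dx=0.
$$

Where $H^i\ne0$, the vector $H$ is a positive multiple of $H^i$, so $H\cdot B^i>0$. Where $H^i=0$, also $B^i=0$. Thus $H\cdot(B^1+B^2)>0$ a.e. in $\{H\ne0\}$, and $wH=0$. □

**Theorem 5.2.** *Let $u,v\in\mathcal U$ agree a.e. outside $D$. The following are equivalent:*

(a) *$S(u)=S(v)$ a.e. in $D$.*

(b) *$|B_u|=|B_v|$ a.e. in $D$.*

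(c) *$(u-v)\mathcal M(B_v)=0$ a.e. in $\Omega$.*

*If they hold and $\nu_1<\nu_0$ on $(0,\infty)$, then $u=v$ a.e. in $\{B_v\ne0\}$, and in particular a.e. in $\{J\ne0\}$.*

*Proof.* Taking the curl shows that (a) implies (b). Given (b), Lemma 3.1 yields $B_u=B_v$ in $\Omega$. Then $H_u=H_v$ by Theorem 5.1, which is (c). Given (c), we have $\mathcal F(u,B_v)=H_v$. So $S(v)$ solves (1.1) with coefficient $u$, and (a) follows. The last assertion follows from (c) and Lemma 3.2. □

**Remark 5.1.** The forward problem makes sense for divergence-free $J\in H_0(\operatorname{curl})^*$, but Theorem 5.2 then fails whenever $\nu_1\not\equiv\nu_0$. In cylindrical coordinates let $\Omega=\{1<\rho<2,\ |x_3|<1\}$. Choose $c>0$ in the range of $M(s)=(\nu_0-\nu_1(s))s$, and put $\beta(\rho)=\min\{s:M(s)=c/\rho\}$. The field

$$
B=\operatorname{sgn}(x_3)\beta(\rho)e_\theta=\operatorname{curl}\big((|x_3|-1)\beta(\rho)e_\rho\big)
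$$

belongs to $\mathcal X$. For $u=\chi_{\{x_3>0\}}$ and $v=1-u$, the field $(u-v)\mathcal M(B)=c\,e_\theta/\rho$ is curl-free and nowhere zero. These complementary inclusions therefore have the same induction under the current $\operatorname{curl}\mathcal F(u,B)$, which contains a sheet on $\{x_3=0\}$.

### 5.2 Material unknown outside the observation set

We now make no assumption outside $D$. Instead we use that there are only two materials, one of them nonlinear.

**Theorem 5.3.** *Let $u,v:\Omega\to\{0,1\}$ be measurable with $B_u=B_v=:B$ in $D$. Let $U\subset D$ be a connected open set on which $v$ is a.e. constant.*

(i) *We have $B\in H^1_{\rm loc}(U)$, and $\operatorname{curl}\mathcal M(B)=0$ a.e. in $U\cap\{u\ne v\}$.*

(ii) *Suppose that $J=0$ in $U$ and that $\xi\mapsto\nu_1(|\xi|)$ is real analytic and non-constant on $\mathbb R^3$. Then $u=v$ a.e. in $U$, unless $B$ has in $U$ one of the forms*

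$$
B=\xi_0,\qquad B=c\,\frac{x-\Pi x}{|x-\Pi x|^2},\qquad B=c\,\frac{x-x_0}{|x-x_0|^3}, \tag{5.1}
$$

*where $\xi_0,x_0\in\mathbb R^3$, $c\in\mathbb R$ and $\Pi$ is the orthogonal projection onto a line.*

Part (ii) applies to the model law $\nu_1(s)=\nu_0-\theta e^{-\beta s^2}$ of [14] with $0<\theta<\nu_0$ and $\beta>0$. If the boundary of $\{v=1\}$ is a null set, the sets $U$ on which $v$ is constant cover almost all of $D$.

*Proof.* (i) On a ball in $U$ write $H_v=H'+\nabla\psi$, with $H'\in H^1$ and $\operatorname{curl}H'=J$. The inverse $\mathcal G$ of $\mathcal F(v,\cdot)$ is Lipschitz and strongly monotone, and $\operatorname{div}\mathcal G(H'+\nabla\psi)=0$. Difference quotients give $\psi\in H^2_{\rm loc}$. Hence $B$ and $\mathcal M(B)$ belong to $H^1_{\rm loc}(U)$.

Let $A=U\cap\{u\ne v\}$. In $U$ the curl-free field $H_u-H_v$ equals $\pm\chi_A\mathcal M(B)$ with a fixed sign. Thus $\operatorname{div}(\chi_Ab)=0$ for $b=\mathcal M(B)\times e_i$. Since $\chi_A^2=\chi_A$, (P5) gives $\chi_A\operatorname{div}b=0$. As $\operatorname{div}b=e_i\cdot\operatorname{curl}\mathcal M(B)$, this proves (i).

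(ii) We may take $H'=0$. The equation $\operatorname{div}\mathcal G(\nabla\psi)=0$ is uniformly elliptic with analytic $\mathcal G$. Its weak solutions are analytic by the De Giorgi–Nash theorem and analytic elliptic regularity [19]. So $B$ is analytic in $U$.

Suppose $|A|>0$. Then (i) gives $\operatorname{curl}\mathcal M(B)=0$ throughout $U$. One of the fields $\nu_0B$ and $\nu_1(|B|)B$ is $H_v$, and their difference is $\mathcal M(B)$. Hence both are curl-free. Locally, therefore,

$$
B=\nabla p,\qquad\Delta p=0,\qquad\nabla\big(\nu_1(|B|)\big)\times B=0 .
$$

If $|B|$ is constant, then $2|\nabla B|^2=\Delta|B|^2=0$ and $B$ is constant.

Otherwise there is a point at which $B\ne0$ and $\nu_1'(|B|)\ne0$. Near it, $|\nabla p|$ is a function of $p$. We can thus write $p=g(\varrho)$ with $|\nabla\varrho|=1$, and $\Delta\varrho=-g''(\varrho)/g'(\varrho)$ is a function of $\varrho$. The same holds for $|\nabla^2\varrho|^2=-\nabla\varrho\cdot\nabla\Delta\varrho$. The principal curvatures of each level surface are therefore constant. By the classical classification of isoparametric surfaces [15], the level surfaces lie on parallel planes, coaxial cylinders or concentric spheres. Solving $\Delta p=0$ gives (5.1) locally. Analytic continuation gives it in $U$, since removing a line or a point does not disconnect $U$. □

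**Remark 5.2.** The exceptions cannot be excluded using only the equations in $U$. For the fields (5.1), $\mathcal F(u,B)$ is curl-free whenever $u$ is a function of $p$. If $\nu_1$ is constant on the range of $|B|$, the same is true for every harmonic $p$. The local rigidity in (ii) is thus an effect of the nonlinearity.

## 6 Stability and convergence rates

### 6.1 Measurable distributions

**Theorem 6.1.** *For every $\eta>0$ there is $\delta>0$, depending only on $\eta$, $\Omega$, $J$ and the material law, such that for all $u,v\in\mathcal U$,*

$$
\|B_u-B_v\|_2\le\delta\quad\Longrightarrow\quad\|(u-v)\mathcal M(B_v)\|_{H^{-1}(\Omega)}\le\eta .
$$

*Proof.* Suppose that $(u_k,v_k)$ violate the claim with $\delta=1/k$. Along a subsequence, $B_{u_k}$ and $B_{v_k}$ converge weakly in $L^2$ to the same $B\in\mathcal X$, while $H_{u_k}\rightharpoonup H^1$ and $H_{v_k}\rightharpoonup H^2$. By (P4) and weak lower semicontinuity, $(B,H^1)$ and $(B,H^2)$ are states.

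We have $|H_{u_k}\times H_{v_k}|\le C|B_{u_k}||B_{u_k}-B_{v_k}|$, which tends to zero in $L^1$. Applying (P4) to $H_{u_k}$ and $H_{v_k}\times e_i$ gives $H^1\times H^2=0$. Where $H^1$ and $H^2$ are both non-zero, both have positive scalar product with $B$, so they point the same way. By Theorem 5.1, $H^1=H^2$.

Now (3.2) shows that $(u_k-v_k)\mathcal M(B_{v_k})$ tends to zero weakly in $L^2$, and hence strongly in $H^{-1}$. This is a contradiction. □

### 6.2 Inclusions of finite perimeter

From now on $u_*\in BV(\Omega,\{0,1\})$, and $C$ may also depend on an upper bound for $TV(u_*)$. We measure errors by

$$
\operatorname{err}(u)=\int_\Omega|u-u_*|\,\big(\nu_0-\nu_1(|B_{u_*}|)\big)|B_{u_*}|^2\,dx .
$$

By Theorem 5.2, the weight vanishes exactly where the measurement cannot distinguish the materials. The competitor $u$ in the next result is only measurable.

**Theorem 6.2.** *For every $u\in\mathcal U$,*

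$$
\operatorname{err}(u)\le C\|B_u-B_{u_*}\|_2^{1/34}.
$$

*If $u=u_*$ a.e. outside $D$, then also $\operatorname{err}(u)\le C\big\||B_u|-|B_{u_*}|\big\|_{L^2(D)}^{1/68}$.*

*Proof.* The second estimate follows from the first and Lemma 3.1. Write $B=B_{u_*}$ and $H=H_{u_*}$. Since $\operatorname{err}(u)\le C$, it suffices to prove $\operatorname{err}(u)\le C\delta^{1/34}$ whenever $\|B_u-B\|_2\le\delta$ and $0<\delta\le1$.

By (3.2), the curl-free field $F=(\underline\nu/\nu_0)(H_u-H)$ has the form $wH+R$, where

$$
w=\frac{\underline\nu}{\nu_0}\,\frac{\nu_0-\nu_1(|B|)}{\nu(u_*,|B|)}\,(u_*-u),\qquad|w|\le1,\qquad\|R\|_2\le C\delta .
$$

Because $u_*$ is binary and $0\le u\le1$, we have $w=\sigma|w|$ with $\sigma=2u_*-1$. The sign thus has bounded variation, however rough $u$ is. Lemma 3.3 and (3.3), with the $L^3$ bound near $\partial\Omega$, give

$$
\omega_B(\ell)+\omega_H(\ell)+\omega_{\sigma H}(\ell)\le C\ell^{1/6}.
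$$

Set $T=|w|H$ and $G=\sigma F=T+\sigma R$. Then $\|T\|_3\le C$ and $\int_\Omega T\cdot B=(\underline\nu/\nu_0)\operatorname{err}(u)$.

Choose $r=\delta^{3/17}$ and $n=\lceil r^{-4}\rceil$. Lemma 4.2 with $K=0$, together with $\|\mathcal C^i_r(\sigma R)\|_2\le4\|R\|_2/r$, yields

$$
\|\mathcal C^i_rG\|_{L^2(\Omega^{3r})}\le C+\frac Cr\Big((r/n)^{1/6}+\delta+(n\delta)^{1/2}\Big)\le Cr^{-1/6}.
$$

For a.e. $x\in\Omega^{3r}$ such that $\sigma$ is constant on $\partial Q^i_r(x)$, we have $\mathcal C^i_rG(x)=\pm\mathcal C^i_rF(x)=0$. By (2.2), the remaining $x$ form a set of measure at most $Cr$. Hölder's inequality and (2.1) now give

$$
\|\operatorname{curl}G_r\|_{L^{6/5}(\Omega^{4r})}\le Cr^{1/3}r^{-1/6}=Cr^{1/6}. \tag{6.1}
$$

Take $z$ from (P1). Let $\chi$ be a cut-off equal to one on $\Omega^{5r}$ and zero outside $\Omega^{4r}$, with $|\nabla\chi|\le1/r$. By Hardy's inequality, $V=\operatorname{curl}(\chi z)$ satisfies $\|V\|_2\le C$. Since $V=B$ in $\Omega^{5r}$, it follows that $\|V-B\|_{3/2}\le Cr^{1/6}$. We decompose

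$$
\int T\cdot B=\int(T-T_r)\cdot B+\int T_r\cdot(B-V)-\int(\sigma R)_r\cdot V+\int\operatorname{curl}G_r\cdot\chi z .
$$

Moving the translations onto $B$ bounds the first term by $\|T\|_2\,\omega_B(2r)$. The second is at most $\|T\|_3\|B-V\|_{3/2}$, and the third is at most $C\delta$. The fourth is bounded by (6.1) and $\|z\|_6\le C$. Altogether, $\operatorname{err}(u)\le Cr^{1/6}=C\delta^{1/34}$. □

### 6.3 Rates for the regularised problems

Minimisers of TVIP and PFIP exist by [14, Thms. 4.1 and 5.1].

**Theorem 6.3.** *Let $D=\Omega$, $u_*\in BV(\Omega,\{0,1\})$ and $\|y_m-S(u_*)\|_2\le\delta$. Suppose that $\delta^2\le\alpha\le1$ and $0<\varepsilon\le\alpha^3$. Then every minimiser $u$ of TVIP or PFIP satisfies*

$$
\operatorname{err}(u)\le C\alpha^{1/476}.
$$

*If, in addition, $\mathcal M(B_{u_*})\ne0$ a.e., then these minimisers converge to $u_*$ in $L^1(\Omega)$ as $\alpha\to0$. This is the case when $\nu_1<\nu_0$ on $(0,\infty)$ and $J\ne0$ a.e.*

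*Proof.* For TVIP we compare $u$ with $u_*$. For PFIP we compare it with the function $v_\varepsilon$ of Lemma A.1, for which (3.1) and Lemma 3.3 give

$$
\|S(v_\varepsilon)-S(u_*)\|_2\le C\|v_\varepsilon-u_*\|_6\le C\varepsilon^{1/6}\le C\alpha^{1/2}.
$$

In both cases the minimal value is at most $C\alpha$. Hence $y=S(u)-S(u_*)$ satisfies $\|y\|_2\le C\alpha^{1/2}$. Also $[u]\le C$, by Section 2.2 or Lemma A.1.

The zero extension of $y$ lies in $H(\operatorname{curl};\mathbb R^3)$. Mollifying it at scale $t$ and using Lemma 3.3, we obtain

$$
\|B_u-B_{u_*}\|_2\le Ct^{1/6}+Ct^{-1}\|y\|_2 .
$$

For $t=\alpha^{3/7}$ this is at most $C\alpha^{1/14}$, and Theorem 6.2 gives the rate.

If the weight in $\operatorname{err}$ is positive a.e., then $\operatorname{err}(u)\to0$ implies convergence in measure, and thus in $L^1(\Omega)$. The last sentence follows from Lemma 3.2. □

## A Two estimates for the Ginzburg–Landau functional

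Both estimates are standard. The first uses the argument of Modica [16].

**Lemma A.1.** *Let $0<\varepsilon\le1$.*

(i) *Every $v\in\mathcal K$ satisfies $[v]\le CE_\varepsilon(v)$.*

(ii) *For $u_*\in BV(\Omega,\{0,1\})$ there is $v_\varepsilon\in\mathcal K$ with $\varepsilon^{-1}\|v_\varepsilon-u_*\|_1+E_\varepsilon(v_\varepsilon)\le C(1+TV(u_*))$.*

*Here $C$ depends only on $\Omega$.*

*Proof.* Let $\Phi(t)=\frac8\pi\int_0^t\sqrt{s(1-s)}\,ds$. Young's inequality gives $\|\nabla\Phi(v)\|_1\le E_\varepsilon(v)$. Since $|a-b|^2\le C|\Phi(a)-\Phi(b)|$ for $a,b\in[0,1]$, assertion (i) follows.

The zero extension of $u_*$ has total variation at most $L=TV(u_*)+\mathcal H^2(\partial\Omega)$. Its mollification $v_\varepsilon$ at scale $\varepsilon$ satisfies

$$
\|v_\varepsilon-u_*\|_1\le\varepsilon L,\qquad\|\nabla v_\varepsilon\|_1\le L,\qquad|\nabla v_\varepsilon|\le C/\varepsilon .
$$

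Together with $v_\varepsilon(1-v_\varepsilon)\le|v_\varepsilon-u_*|$, this proves (ii). □
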